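# Uniqueness of Nash Equilibria in Random Finite-Horizon Multi-Adversarial Team Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Multi-Adversarial Team Game (MATG), players with a common payoff randomise independently against $m$ independent adversaries. Approximate Nash equilibria of these games, and of their finite-horizon Markov extension with additive transitions, can be computed in polynomial time. However, a team that cannot coordinate has no evident way to choose among several equilibria. This paper determines, for Gaussian rewards, how many adversaries make that choice disappear. Let $d$ be the dimension of the team's strategy space. We prove that the equilibrium is unique with probability $1-O(d/\sqrt m)$ and find the exact asymptotics of the exceptional probability. We also compute the limiting expected number of equilibria when $m$ is proportional to $d^2$. Finally, for a fixed horizon and state space and $m\gg d^2$, we show that the Markov perfect equilibrium is unique with high probability, whatever the additive transition function.

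## 1 INTRODUCTION

The team games of von Stengel and Koller [1997] oppose one adversary to players who share a payoff but cannot correlate their actions. Multi-Adversarial Team Games (MATGs) allow several adversaries, none of whose actions affects another's reward [Maddila et al., 2026a]. Their Nash equilibria (NE) can be approximated in polynomial time. Maddila et al. [2026b] extend this guarantee to finite-horizon Markov games (FH-MATMGs) with additive transitions, and test it on random instances.

These algorithms return *some* equilibrium. In a two-player zero-sum game that is enough, because equilibria are interchangeable and have the same value. Teams enjoy neither property. An equilibrium may be poor, and members who compute different equilibria may end up playing none. Without adversaries the problem is severe: a random common-payoff game with $n$ players and $k$ actions each has $k^n/(d+1)$ pure NE on average, where $d=n(k-1)$.

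This leads to the following question: *Can independent adversaries leave the team with a single equilibrium, and how many does it take?*

**Original contributions.** *First*, we show that a Gaussian MATG has a unique NE with probability $1-O(d/\sqrt m)$. That NE is then team-maxmin. *Second*, we show that $d^2$ is the correct scale. We obtain the exact asymptotics of the probability of multiplicity, which imply that no condition $m\ge Cd^2$ ensures uniqueness with probability tending to one. We also give the limit of the expected number of NE for every limiting value of $d^2/m$. *Lastly*, we prove uniqueness in FH-MATMGs with random rewards and *arbitrary* additive transitions, under the same condition $m\gg d^2$.

Here is a heuristic for the square. The team minimises a piecewise multilinear function, typically at a corner where $2d$ edges meet. Each edge has slope of order $1$, length of order $1/m$ and curvature of order $\sqrt m$. Its slope therefore changes sign, creating further equilibria, with probability of order $1/\sqrt m$.

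## 2 RELATED WORK

Work on adversarial teams has concentrated on worst-case complexity. Anagnostides et al. [2023] and Maddila et al. [2026a,b] give approximation schemes, and Hollender et al. [2024] prove CLS-hardness with independent adversaries. A team-maxmin strategy always belongs to an NE [von Stengel and Koller, 1997], but its value is NP-hard to compute [Borgs et al., 2010]. We know of no earlier estimate of the number of NE in random adversarial team games. Our Markov result uses the stage-game transformation of Maddila et al. [2026b].

For games with independent Gaussian payoffs, McLennan [2005] expresses the mean number of NE through random determinants. McLennan and Berg [2005] show that it grows exponentially for two players. We borrow their method of counting support by support in rotated coordinates. Their formulas do not apply here, since the team's payoff is determined by those of the adversaries.

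The collapse of the number of critical points of a smooth random function is known as topology trivialisation [Fyodorov and Le Doussal, 2014]. Montanari and Saeed [2026] study it for empirical risks whose sample size is proportional to the dimension. Closest to our setting, Wang et al. [2026] count minima of a nonsmooth empirical risk by moment methods, and show that a benign population landscape need not transfer to the sample. Our objective is also nonsmooth, with adversaries in the role of samples. It does trivialise, but at a quadratic sample size.

## 3 RANDOM FINITE-HORIZON MULTI-ADVERSARIAL TEAM MARKOV GAMES

**Definition 1 (Random FH-MATMG).** *There are $n\ge2$ team members with $k\ge2$ actions each, $m$ adversaries with $\ell\ge2$ actions each, $S$ states and $H$ steps. At step $h$, adversary $j$ receives $r_{j,h}(s,\mathbf a,b_j)$, where $\mathbf a$ is the team's joint action. Each team member receives $-\sum_j r_{j,h}$. All entries of the tables $r_{j,h}$ are independent standard normal variables. When $S=H=1$ we speak of a random MATG, write $U_j(\mathbf a,b)$ for the rewards, and let $N$ be the number of NE.*

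**Remark 1.** A common positive affine map brings the rewards into $[0,1]$ without changing the equilibria. Step-dependent rewards fit the model of Maddila et al. [2026b] by recording the step in the state.

**Notation.** Throughout, $\ell$ is fixed, while $n$ and $k$ may vary with $m$. Let $c$ be the expected maximum of $\ell$ independent standard normals, and put

$$d=n(k-1),\qquad \lambda=\frac{d}{c\sqrt m},\qquad \alpha=\lambda\sqrt{1-1/n}.$$

The normal density and distribution function are $\varphi$ and $\Phi$, and $|\cdot|$ is the Euclidean norm. The symmetric $t\times t$ matrix $\mathrm{GOE}_t$ has independent centred Gaussian entries, of variance $2$ on the diagonal and $1$ above it. Empty determinants equal $1$. We write $O_p$ and $o_p$ for orders in probability.

We use the Kac–Rice formula in its finite-dimensional form, which is an instance of the coarea formula [Blum et al., 1998, Chapter 13; Azaïs and Wschebor, 2009, Chapter 6].

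**Lemma 1 (Kac–Rice).** *Let $T$ be a finite-dimensional standard Gaussian vector. Let $Z(p)=A(p)T$, where $p$ ranges over a $q$-dimensional Riemannian manifold and $A(p)$ is smooth in $p$ and onto $\mathbb R^q$. Almost surely all zeros of $Z$ are non-degenerate, and for Borel $\psi\ge0$,*

$$\mathbb E\sum_{Z(p)=0}\psi(T,p)=\int \mathrm{dens}_{Z(p)}(0)\;\mathbb E\big[\psi\,|\det\nabla Z(p)|\;\big|\;Z(p)=0\big]\,dp .$$

The integrand is unchanged if $Z$ is multiplied by an invertible matrix depending smoothly on $p$.

## 4 THE NUMBER OF NE IN RANDOM MATGS

We first give an exact counting formula. We then apply it for $m\gg d^2$ and for $m$ of order $d^2$.

### 4.1 A COUNTING FORMULA

Let $\mathbf x$ be a fully mixed team strategy. Choose orthogonal matrices $O_i$ with first column $\hat x_i=x_i/|x_i|$, and define $u_i\in\mathbb R^{k-1}$ by $O_i^\top\mathbf 1\propto(1,u_i)$. Then $k|x_i|^2=1+|u_i|^2$.

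For $\theta=(\theta_i)_i\in\mathbb R^d$, let $x_i(\theta)$ be $O_i(1,\theta_i)$ rescaled to sum to one. Then

$$U_j(\mathbf x(\theta),b)=\frac{P_{jb}(\theta)}{D(\theta)}\prod_i|x_i|,\qquad D(\theta)=\prod_i(1+u_i\cdot\theta_i),\tag{1}$$

where

$$P_{jb}(\theta)=\Big\langle U_j(\cdot,b),\bigotimes_i O_i(1,\theta_i)\Big\rangle=g_{jb}+\gamma_{jb}\cdot\theta+\cdots .$$

For fixed $O_i$, the coefficients of the polynomials $P_{jb}$ are independent standard normals.

Let the adversaries play $\mathbf y$, with supports $B_j$. Put $v_j=\max_b g_{jb}$, $v=\sum_jv_j$ and $w=\sum_{j,b}y_{jb}\gamma_{jb}$. The profile $(\mathbf x,\mathbf y)$ is an NE exactly when

$$g_{jb}=v_j\quad\text{for all } j \text{ and } b\in B_j,\qquad\text{and}\qquad w=vu.$$

Let $\rho_j=|B_j|-1$ and $\rho=\sum_j\rho_j$. We call $t=d-\rho$ the *defect*. With $b_j=\min B_j$, let $G$ be the $\rho\times d$ matrix with rows $\gamma_{jb}-\gamma_{jb_j}$, for $b\in B_j\setminus\{b_j\}$. Let the columns of $E$ be an orthonormal basis of $\ker G$.

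At an NE, the polynomial $L=\sum_{j,b}y_{jb}P_{jb}-vD$ has no constant or linear term. Its Hessian at $0$ is

$$M=|\mathbf y|\,W-v\,(uu^\top)^\circ .\tag{2}$$

Here $^\circ$ sets the $n$ diagonal blocks to zero. The matrix $W$ comes from the quadratic coefficients and, for a fixed profile, has the law of $\mathrm{GOE}_d^\circ$.

An NE is *central* if $\mathbf x$ is fully mixed and $v\ge cm/2$. Let $N_t$ count the central NE of defect $t$. The following law generates a game together with a candidate NE.

**Definition 2 (Reference law $\mathbb Q_t$).** *Let $0\le t\le d$ and $\rho=d-t$.*

1. *Draw $(B_j,y_j,g_j)_j$ with density $Z_\rho^{-1}\prod_j\big(|B_j|\prod_b\varphi(g_{jb})\big)$, subject to $\sum_j\rho_j=\rho$, $y_j\in\Delta(B_j)$, $g_{jb}=v_j$ on $B_j$, and $g_{jb}<v_j$ elsewhere. The free coordinates are $(y_{jb})_{b\in B_j\setminus\{b_j\}}$, $v_j$ and $(g_{jb})_{b\notin B_j}$. The constant $Z_\rho$ normalises the density.*
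2. *Draw the other coefficients of the $P_{jb}$ from the standard Gaussian law, reweighted in proportion to $\det(GG^\top)$.*
3. *Set $u=w/v$. Draw each $O_i$ uniformly subject to $O_i^\top\mathbf 1$ being a positive multiple of $(1,u_i)$.*

These data determine $U$, $\mathbf y$ and $\mathbf x$, although $\mathbf x$ may have negative entries. Put $z_t=\rho!\,Z_\rho/(cm)^\rho$ and

$$\Lambda_t=\mathbf 1\{v\ge cm/2,\ \mathbf x>0\}\Big(\frac{cm}{v}\Big)^{d}\,\Big|\det\frac{E^\top ME}{\sqrt m}\Big|\,\prod_i(1+|u_i|^2)^{-k/2}.$$

**Proposition 1.** *Almost surely no central NE has negative defect. For $0\le t\le d$ and Borel $\psi\ge0$,*

$$\mathbb E\sum_{\substack{\text{central NE}\\ \text{of defect }t}}\psi(U,\mathbf x,\mathbf y)=z_t\binom dt(c\sqrt m)^{-t}\;\mathbb E_{\mathbb Q_t}[\Lambda_t\psi].$$

**Proposition 2.** *Suppose $d^2\le Am$ and $m$ is large. The following hold with constants $C$ depending only on $\ell$ and $A$.*

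*(a) $z_t\le e^{C\lambda^2}$, $\ \mathbb E_{\mathbb Q_0}\Lambda_0\le e^{C\lambda^2}$ and $\ \mathbb E_{\mathbb Q_t}\Lambda_t^2\le C^{t+1}t^t$.*

*(b) The expected number of non-central NE is at most $e^{-\sqrt m/C}$.*

*(c) Under $\mathbb Q_t$, we have $v=cm+O_p(\sqrt m)$, $|u|^2=O_p(d/m)$ and $\mathbb E|v_j|\le C$. With probability tending to one, all entries of $\mathbf x$ exceed $1/(2k)$.*

*(d) Fix $t$, and let $d\to\infty$, $\lambda\to\lambda_0$ and $1/n\to\vartheta$. Under $\mathbb Q_t$, the matrix $E^\top ME/\sqrt m$ converges in law to $\sqrt{1-\vartheta}\,\mathrm{GOE}_t$, and*

$$z_t\,\mathbb E_{\mathbb Q_t}\Lambda_t\to e^{(1-\vartheta)\lambda_0^2/2}(1-\vartheta)^{t/2}\,\mathbb E|\det\mathrm{GOE}_t| .$$

*If $\lambda_0=0$, then $z_t$ and the factors of $\Lambda_t$ other than the determinant tend to one in probability.*

The proofs are in Appendices A and B.

### 4.2 THE UNIQUE CASE: MANY ADVERSARIES

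**Theorem 1.** *There is a constant $C$, depending only on $\ell$, such that every random MATG satisfies $\Pr(N>1)\le Cd/\sqrt m$.*

*Proof.* We may assume that $d^2\le m$ and that $m$ is large, as the bound is otherwise trivial. Propositions 1 and 2(a) give

$$\mathbb EN_0\le1+C\lambda^2,\qquad \mathbb EN_t\le C\,(C\lambda)^t\,t^{t/2}/t!\,.\tag{3}$$

With Proposition 2(b), this yields $\mathbb EN\le1+C\lambda$. Since $N\ge1$, we have $\Pr(N>1)\le\mathbb EN-1$. □

The adversaries can be merged into one player, so the theorem of von Stengel and Koller [1997] applies. A unique NE is therefore team-maxmin. By compactness, every sequence of $\varepsilon$-NE with $\varepsilon\to0$ converges to it.

Section 5 also needs the size of the equilibrium payoffs. Put $\kappa=k^{n/2}$.

**Corollary 1.** *Let $m/d^2\to\infty$, and let $\omega_j\ge0$ be deterministic weights, possibly depending on $m$, with sum at most one. With probability tending to one the NE is unique, and*

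$$\kappa\sum_jU_j(\mathbf x,y_j)=cm+O_p(\sqrt m),\qquad \kappa\sum_j\omega_j|U_j(\mathbf x,y_j)|=O_p(1).$$

*Proof.* By (3) and Proposition 2(b), the NE is central with defect $0$ with probability tending to one. By Propositions 1 and 2(a) and Cauchy–Schwarz, such an NE lies in an event $\mathcal A$ with probability at most $C\,\mathbb Q_0(\mathcal A)^{1/2}$. It therefore suffices to prove the estimates under $\mathbb Q_0$. There they follow from Proposition 2(c), because $\kappa U_j(\mathbf x,y_j)=v_j\prod_i(1+|u_i|^2)^{1/2}$. □

### 4.3 THE CRITICAL CASE: QUADRATICALLY MANY ADVERSARIES

**Theorem 2.** *If $d\to\infty$ and $\alpha\to\alpha_0\in[0,\infty)$, then*

$$\mathbb EN\;\longrightarrow\;e^{\alpha_0^2/2}\sum_{t\ge0}\frac{\alpha_0^t}{t!}\,\mathbb E|\det\mathrm{GOE}_t| .$$

*Proof.* Pass to a subsequence along which $1/n$ converges. For fixed $t$, we have $\binom dt(c\sqrt m)^{-t}\to\lambda_0^t/t!$, so Proposition 2(d) gives the limit of $\mathbb EN_t$. The second bound in (3) holds whenever $d^2/m$ is bounded, and it justifies summing over $t$. Non-central NE contribute $o(1)$. □

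The limit exceeds one for every $\alpha_0>0$ and diverges as $\alpha_0\to\infty$. A large mean could, however, be caused by rare games. The next theorem concerns the probability itself.

**Theorem 3.** *If $d\to\infty$ and $\alpha\to0$, at any rates, then*

$$\Pr(N>1)=(1+o(1))\,\frac{\alpha}{\sqrt\pi}.$$

Since the rates are arbitrary, there are $d_1$ and $\alpha_1>0$ such that $\Pr(N>1)\ge\alpha/2$ whenever $d\ge d_1$ and $\alpha\le\alpha_1$. Thus, for $m=Cd^2$ with any large constant $C$, uniqueness fails with probability bounded away from zero as $d\to\infty$.

The proof uses the fact that a typical NE of defect one and negative curvature has two neighbouring NE of its own. For defect one, write $\chi$ for the scalar $E^\top ME$. The following is proved in Appendix C.

**Proposition 3.** *In the regime of Theorem 3, there is a Borel class of "good" central NE of defect one with the following properties.*

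*(a) Good NE have $\chi<0$, and $\mathbb Q_1(\chi<0\text{ and not good})\to0$.*

*(b) A game with $N_g$ good NE has $N\ge3N_g$.*

*Proof of Theorem 3.* We have $\mathbb E|\mathrm{GOE}_1|=2/\sqrt\pi$, and $\Lambda_1$ is uniformly integrable. Propositions 1, 2(d) and 3(a), applied along subsequences where $1/n$ converges, give

$$\mathbb EN_1=(2+o(1))\frac{\alpha}{\sqrt\pi},\qquad \mathbb EN_g=(1+o(1))\frac{\alpha}{\sqrt\pi}.$$

By (3) and Proposition 2(b), $\mathbb EN-1\le\mathbb EN_1+o(\alpha)$. Proposition 3(b) implies

$$N-1\ \ge\ 3N_g-\mathbf 1\{N_g\ge1\}+\mathbf 1\{N>1,\,N_g=0\}.$$

Taking expectations,

$$\Pr(N_g\ge1)-\Pr(N>1,\,N_g=0)\ \ge\ (1-o(1))\frac{\alpha}{\sqrt\pi}.$$

The first probability is at most $\mathbb EN_g$. Hence it equals $(1+o(1))\alpha/\sqrt\pi$, and the second is $o(\alpha)$. Their sum is $\Pr(N>1)$. □

## 5 RANDOM FH-MATMGS WITH ADDITIVE TRANSITIONS

### 5.1 UNIQUENESS OF THE MARKOV PERFECT EQUILIBRIUM

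Transitions are *additive* if there are kernels $\mathbb P_i,\mathbb P_j$ and non-negative weights, summing to one in each state, such that

$$\mathbb P(s'|s,\mathbf a,\mathbf b)=\sum_i\omega_{i,s}\mathbb P_i(s'|s,a_i)+\sum_j\omega_{j,s}\mathbb P_j(s'|s,b_j).$$

A *Markov perfect equilibrium* is a non-stationary Markov policy profile that is an NE from every state and step. These are the profiles produced by exact backward induction.

**Theorem 4.** *Fix $S$ and $H$, and let $m/d^2\to\infty$. For any sequence of additive transition functions chosen independently of the rewards, the random FH-MATMG has a unique Markov perfect equilibrium with probability tending to one.*

No assumption is made on the kernels or on how control is shared. The condition on $m$ cannot be relaxed to $m\ge Cd^2$, because the stage games at step $H$ are random MATGs, to which Theorem 3 applies.

### 5.2 PROOF OF THEOREM 4

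Condition on the transitions. We prove by backward induction that, with probability tending to one, all stage games from step $h$ onwards have unique NE. We also prove that the resulting values $V_{j,h}$ satisfy

$$\kappa\sum_jV_{j,h}(s)=(H-h+1)cm+O_p(\sqrt m),\qquad \kappa\sum_j\omega_j\max_s|V_{j,h}(s)|=O_p(1),\tag{4}$$

for every sequence of weights as in Corollary 1. Where uniqueness fails, we set the values to zero. The claim is trivial at step $H+1$.

**Reduction to a shifted MATG.** Fix $(s,h)$ and put $\bar V=\sum_jV_{j,h+1}-(H-h)cm/\kappa$. Define

$$\beta_0(\mathbf a)=\sum_{i,s'}\omega_{i,s}\mathbb P_i(s'|s,a_i)\bar V(s'),\qquad \beta_j(b)=\omega_{j,s}\sum_{s'}\mathbb P_j(s'|s,b)V_{j,h+1}(s').$$

Adapting the transformation of Maddila et al. [2026b], consider the MATG

$$\tilde U_j(\mathbf a,b)=r_{j,h}(s,\mathbf a,b)+\beta_j(b)+\beta_0(\mathbf a)/m .$$

Adversary $j$'s stage payoff differs from $\tilde U_j$ by a term independent of its own action. The team's stage payoff differs from $-\sum_j\tilde U_j$ by a term independent of $\mathbf a$. The two games therefore have the same NE.

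**The shift is bounded in probability.** There are $\kappa^2$ joint team actions. As an array, the shift $\sigma=\tilde U-r_{\cdot,h}(s,\cdot)$ therefore satisfies

$$|\sigma|^2\le2\ell\kappa^2\Big(\sum_j\|\beta_j\|_\infty^2+\frac{\|\beta_0\|_\infty^2}{m}\Big)=O_p(1),$$

because (4) gives $\kappa\sum_j\|\beta_j\|_\infty=O_p(1)$ and $\kappa\|\beta_0\|_\infty=O_p(\sqrt m)$.

The shift depends only on later rewards. Given $\sigma$, the likelihood ratio of $\tilde U$ with respect to a random MATG $U$ has second moment $e^{|\sigma|^2}$. Thus, for every Borel set $\mathcal A$ and every $R>0$,

$$\Pr(\tilde U\in\mathcal A)\le\Pr(|\sigma|>R)+e^{R^2/2}\Pr(U\in\mathcal A)^{1/2}.$$

All conclusions of Corollary 1 consequently hold for $\tilde U$. In particular, the stage NE is unique with probability tending to one.

**Updating the values.** The bounds on $\beta_0$ and $\beta_j$ show that the two estimates of Corollary 1 also hold for the rewards $r_{j,h}(s,\mathbf x,y_j)$. The value $V_{j,h}(s)$ adds to this reward an average of $V_{j,h+1}$, under a distribution that is the same for all $j$. This gives (4) at step $h$. A union bound over the $S$ states completes the induction. □

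## 6 CONCLUDING REMARKS

We have shown that independent adversaries remove the equilibrium selection problem of a random team once $m\gg d^2$, and that this scale is sharp. Additive transitions preserve the conclusion over a finite horizon.

Some questions remain open. For large $\alpha$, Theorem 2 concerns only the mean, and we have not shown that multiplicity has probability close to one. Theorem 4 keeps $S$ and $H$ fixed and uses fresh rewards at each step. Finally, our proofs need Gaussian rewards. The main experiments of Maddila et al. [2026b] use uniform rewards with $d=20$ and $m\le9$, so they lie outside our regime.

## References

I. Anagnostides, F. Kalogiannis, I. Panageas, E.-V. Vlatakis-Gkaragkounis, and S. McAleer. Algorithms and complexity for computing Nash equilibria in adversarial team games. In *EC*, 2023.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

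L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, 1998.

C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, and C. Papadimitriou. The myth of the folk theorem. *Games and Economic Behavior*, 70(1), 2010.

Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *Journal of Statistical Physics*, 154, 2014.

A. Hollender, G. Maystre, and S. G. Nagarajan. The complexity of two-team polymatrix games with independent adversaries. arXiv:2409.07398, 2024.

P. Maddila, R. Sabbadin, and M. Vinyals. Efficiently computing approximate Nash equilibria in multi-adversarial team games. In *AAMAS*, 2026a.

P. Maddila, R. Sabbadin, and M. Vinyals. Approximating Nash equilibria in finite-horizon multi-adversarial team Markov games. In *UAI*, PMLR 337:4232–4251, 2026b.

A. McLennan. The expected number of Nash equilibria of a normal form game. *Econometrica*, 73(1), 2005.

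A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 51(2), 2005.

A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21, 1997.

P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

## A PROOF OF PROPOSITION 1

Fix the supports $B_j$. Parametrise profiles by the unit vectors $\hat x_i$ and the free coordinates of $\mathbf y$. The chart $\theta$ is isometric at $0$. By (1), the indifference equations can be written

$$\nabla_\theta\sum_{j,b}y_{jb}P_{jb}/D=0,\qquad (P_{jb}-P_{jb_j})/D=0\quad(b\in B_j\setminus\{b_j\}).$$

At $\theta=0$, their left-hand sides are $w-(\sum y_{jb}g_{jb})u$ and $g_{jb}-g_{jb_j}$. These form a non-degenerate Gaussian vector. At an NE, the Jacobian is

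$$\begin{pmatrix}M&G^\top\\G&0\end{pmatrix}.$$

It is singular if $\rho>d$, which excludes negative defects. Otherwise its absolute determinant is $\det(GG^\top)\,|\det E^\top ME|$, as one sees in a basis adapted to $\ker G$.

Let $p$ be the density of $\mathcal N(0,|\mathbf y|^2I_d)$. By Lemma 1, the expected sum of $\psi$ over NE with fully mixed $\mathbf x$ and these supports is

$$\int d\hat x\,d\mathbf y\,dg\;\prod_{j,b}\varphi(g_{jb})\;p(vu)\;\mathbb E\big[\psi\det(GG^\top)\,|\det E^\top ME|\;\big|\;g,\ w=vu\big].\tag{5}$$

Here $(\mathbf y,g)$ ranges over the set in Definition 2. Ties outside the supports have measure zero.

The integrand does not depend on the remaining columns of $O_i$, so we may average over them. Under Haar measure, both the first column of $O_i$ and $O_i^\top\mathbf 1/\sqrt k$ are uniform on the sphere. We may therefore integrate over the latter vector instead, drawing $O_i$ conditionally and keeping the indicator of $\mathbf x>0$. That vector is $(1,u_i)/\sqrt{1+|u_i|^2}$, with volume element $(1+|u_i|^2)^{-k/2}du_i$.

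For fixed $(\mathbf y,g)$ with $v\ge cm/2$, substitute $w=vu$. This produces the factor $v^{-d}$, and integration against $p(w)$ removes the conditioning.

Finally, $GG^\top$ is Wishart with $d$ degrees of freedom. Its scale matrix $\Sigma$ is block diagonal, with blocks $I+\mathbf 1\mathbf 1^\top$ of order $\rho_j$. Hence

$$\mathbb E\det(GG^\top)=\frac{d!}{t!}\prod_j|B_j|.$$

Summing over supports gives $Z_\rho\,(d!/t!)\,(cm)^{-d}m^{t/2}\,\mathbb E_{\mathbb Q_t}[\Lambda_t\psi]$, which is the stated formula. □

## B PROOF OF PROPOSITION 2

Until the proof of (b), probabilities refer to $\mathbb Q_t$.

**One adversary.** Integrating out the support, $y_j$ and the losing payoffs of an adversary with $\rho_j=\nu$ leaves the following unnormalised density for $v_j$:

$$f_\nu(s)=\frac{\ell}{\nu!}\binom{\ell-1}{\nu}\varphi(s)^{\nu+1}\Phi(s)^{\ell-1-\nu}.$$

Let $\mu_\nu=\int f_\nu$, with $f_\nu=0$ for $\nu\ge\ell$. Note that $f_0$ is the density of the maximum of $\ell$ normals. Differentiation gives $f_\nu'=-(\nu+1)sf_\nu+(\nu+1)^2f_{\nu+1}$. Integrating this against $1$ and $s$ yields

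$$\mu_0=1,\qquad\mu_1=c,\qquad\int sf_1=2\mu_2,\qquad\int s^2f_0=1+2\mu_2.\tag{6}$$

**The constant $z_t$.** Let $m_\nu$ count the adversaries with $\rho_j=\nu$, and let $m'=\sum_{\nu\ge1}m_\nu$. Then $m_1=\rho-\sum_{\nu\ge2}\nu m_\nu$, and

$$z_t=\sum_{m_2,m_3,\dots}\frac{m!}{(m-m')!\,m^{m'}}\cdot\frac{\rho!}{m_1!}\cdot\prod_{\nu\ge2}\frac{(\mu_\nu c^{-\nu}m^{1-\nu})^{m_\nu}}{m_\nu!}.$$

The first fraction is at most $1$, and the second is at most $\prod_{\nu\ge2}d^{\nu m_\nu}$. Hence $z_t\le e^{C\lambda^2}$.

In the regime of (d), the first fraction tends to $e^{-c^2\lambda_0^2/2}$. Terms with $m_\nu>0$ for some $\nu\ge3$ tend to zero. Dominated convergence gives

$$z_t\to e^{\lambda_0^2(\mu_2-c^2/2)},\qquad \sum_{\nu\ge2}m_\nu=O_p(1).\tag{7}$$

**The value $v$.** Given the supports, the $v_j$ are independent and uniformly sub-Gaussian, with densities $f_{\rho_j}/\mu_{\rho_j}$. At most $d$ of them have mean different from $c$. Thus $\delta=v/(cm)-1$ has conditional mean $O(d/m)$ and sub-Gaussian variance parameter $O(1/m)$.

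For $\delta\ge-1/2$, we have $-\log(1+\delta)\le-\delta+\delta^2$. Cauchy–Schwarz then gives

$$\mathbb E\big[(cm/v)^{pd};\ v\ge cm/2\big]\le e^{C\lambda^2}\qquad(p=1,2).\tag{8}$$

In the regime of (d), apply (6), (7) and the central limit theorem. The variable $d\delta$ converges to a normal with mean $\lambda_0^2(2\mu_2-c^2)$ and variance $\lambda_0^2(1+2\mu_2-c^2)$, while $d\delta^2\to0$ in probability. Therefore $(cm/v)^d$ converges in law to a variable with mean

$$e^{\lambda_0^2(1/2+c^2/2-\mu_2)}.\tag{9}$$

**The gradients.** After reweighting, $GG^\top$ is Wishart with $d+2$ degrees of freedom, and $\ker G$ is uniformly distributed. We take $E$ to be a uniform orthonormal frame. Linear combinations of the $\gamma_{jb}$ that were independent of $G$ keep their law and their independence.

Write $\mathbf y=\bar{\mathbf y}+\mathbf y'$, where $\bar y_j$ is uniform on $B_j$, and split $w=\bar w+w'$ accordingly. Then

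- $m-d\le|\bar{\mathbf y}|^2\le|\mathbf y|^2\le m$ and $|\mathbf y'|^2\le d$;
- $\bar w\sim\mathcal N(0,|\bar{\mathbf y}|^2I_d)$, independently of $G$;
- $|w'|^2$ is $|\mathbf y'|^2$ times a chi-squared variable with $d+2$ degrees of freedom.

In particular, $|w|^2=O_p(md)$, and $|w|^2=(1+o_p(1))md$ if $d\to\infty$.

**Proof of (c).** Only the last assertion remains. Given $u$, the vector $x_i-\mathbf 1/k$ is uniform on the sphere of radius $|u_i|/\sqrt k$ in $\mathbf 1^\perp$. By the spherical cap bound, some entry of $\mathbf x$ is at most $1/(2k)$ with conditional probability at most $nk\,e^{-1/(8|u|^2)}$. This is $o_p(1)$, since $nk\le2d=O(\sqrt m)$ and $|u|^2=O_p(m^{-1/2})$.

**Proof of (a).** When $v\ge cm/2$, equation (2) gives

$$\|E^\top ME\|/\sqrt m\le\|E^\top WE\|+2|w|^2/(cm^{3/2}).$$

The matrix $W$ is a conditional expectation of $\mathrm{GOE}_d$. By Jensen's inequality, the moments of $\|E^\top WE\|$ are at most those of $\|\mathrm{GOE}_t\|$. For $1\le t\le d$, conditionally on step 1 of Definition 2, the right-hand side thus has $L^{2t}$ norm at most $C\sqrt t+Cd/\sqrt m\le C'\sqrt t$. Together with (8), this proves (a).

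**Proof of (d).** Let $E_i$ be the $i$-th block of rows of $E$. The second term of (2) contributes to $E^\top ME$ a matrix of norm at most

$$\Big(|E^\top w|^2+\sum_i|E_i^\top w_i|^2\Big)\Big/|v|=O_p(1).$$

Indeed, with $\bar w$ in place of $w$ the numerator has mean at most $2mt$, and $|w'|^2=O_p(d^2)=O_p(m)$.

For the first term, put $\Gamma_i=E_i^\top E_i$. Given $E$ and a symmetric matrix $X$, the variable $\operatorname{tr}(XE^\top WE)$ is a centred normal with variance

$$2\operatorname{tr}X^2-2\sum_i\operatorname{tr}(X\Gamma_iX\Gamma_i).$$

We have $\sum_i\Gamma_i=I$ and $\mathbb E\Gamma_i=I/n$. Each entry of $\Gamma_i$ has variance $O(k/d^2)$, so $\sum_i\|\Gamma_i-I/n\|_F^2=O_p(1/d)$. The displayed variance therefore tends to $2(1-\vartheta)\operatorname{tr}X^2$. This proves the GOE limit, and shows that it is asymptotically independent of $v$.

Finally, $|u|^2=(1+o_p(1))\,d/(c^2m)$ and $k/d\to\vartheta$. Hence

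$$\prod_i(1+|u_i|^2)^{-k/2}\to e^{-\vartheta\lambda_0^2/2}$$

in probability. The indicator in $\Lambda_t$ tends to one by (c), and (a) gives uniform integrability. The limits (7) and (9) multiply to $e^{\lambda_0^2/2}$, which proves (d).

**Proof of (b).** Every NE is fully mixed for the team in the game restricted to the team's supports. Formula (5), Proposition 1 and part (a) hold for these restricted games, with their own dimensions, because their proofs do not need equal numbers of actions.

*Case $v<cm/2$.* We use (5) directly. On the strategy space $|u|^2\le d$. Conditionally, each entry of the Jacobian is Gaussian with mean and standard deviation $O(m(1+|v|))$. Its expected absolute determinant is thus at most $(Cdm(1+|v|))^{2d}$.

Moreover, $p\le1$, the domain of $\hat x$ has volume at most $C^n$, and $Z_\rho\le m^{Cd}$. The sub-Gaussian bound on $v$ gives

$$\mathbb E_{\mathbb Q_t}\big[(1+|v|)^{2d};\ v<cm/2\big]\le m^{Cd}e^{-m/C}.$$

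Summing over defects and at most $2^{nk}$ team supports gives $m^{O(d)}e^{-m/C}$. This is exponentially small in $m$, since $d=O(\sqrt m)$.

*Case $v\ge cm/2$, with some team action unused.* Each restricted game has $O(1)$ central NE in expectation. Condition on that game and fix one of them. Deviations to distinct unused actions involve disjoint sets of fresh rewards. A deviation by member $i$ is unprofitable only if a standard normal is at least

$$\frac{v|x_i|}{|\mathbf y|}\ge\frac c2\sqrt{\frac mk}.$$

Summing over supports, the expected count is at most $C\big((1+e^{-c^2m/(8k)})^{nk}-1\big)$. As $nk\le2d\le2\sqrt{Am}$, this proves (b). □

## C PROOF OF PROPOSITION 3

Put $K=\log(1/\lambda)$. Then $K\to\infty$, while $K^pd/\sqrt m\to0$ for every fixed $p$.

**Coordinates.** Consider a central NE of defect one, with $G$ of full rank. Let $e$ be a unit vector spanning $\ker G$. Let $\Delta(\theta)\in\mathbb R^{d-1}$ list the differences $P_{jb}-P_{jb_j}$, for $b\in B_j\setminus\{b_j\}$. Put $\eta_j=\min_{b\in B_j}y_{jb}$, and let $Y$ be diagonal with entry $\eta_j$ in each row belonging to $j$. Define

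$$F(\mathbf x')=\sum_j\max_bU_j(\mathbf x',b),\qquad R=\sum_{j,b}y_{jb}\big(\max_{b'}P_{jb'}-P_{jb}\big).$$

Where $D>0$, equation (1) shows that $F(\mathbf x(\theta))-F(\mathbf x)$ has the sign of $L+R$. Also, $R\ge|Y\Delta|/\ell$.

Change variables to $\xi=(\tau,q)\in\mathbb R\times\mathbb R^{d-1}$ by

$$\theta=J\xi,\qquad J=\big[\,e,\ \ G^\top(GG^\top)^{-1}Y^{-1}/d\,\big].$$

Then $YG\theta=q/d$. Let $\mathcal U=\{|\tau|\le K/m,\ |q|\le1/m\}$. Derivatives below are taken in $\xi$.

Call the NE *good* if $\chi<0$ and the following conditions hold.

- **(G1)** $|\chi|\ge\sqrt m/K$. For all $j$, $\eta_j\ge1/(Kd)$, and $v_j-g_{jb}\ge1/(Km)$ for $b\notin B_j$. The vectors $O_i(1,\theta_i)$ are positive on $\mathcal U$.
- **(G2)** On $\mathcal U$, we have $L=\frac12\xi^\top J^\top MJ\xi+\mathcal E_1$ and $Y\Delta=q/d+\mathcal E_2$, where
$$\|J^\top MJ\|\le K\sqrt m,\quad|\nabla\mathcal E_1|\le Km|\xi|^2,\quad\|\nabla\mathcal E_2\|\le Kd|\xi|,\quad|\nabla\log D|\le K.$$
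In addition, $\|\Delta\|_1\le Kd\tau^2$ when $q=0$.
- **(G3)** $R\ge1/m$ on the two faces $|\tau|=K/m$ of $\mathcal U$.

**Proof of (a).** We work under $\mathbb Q_1$. Given the supports, each $y_j$ is uniform on its simplex, so $\Pr(\eta_j\le s)\le\ell^2s$. At most $d$ adversaries mix. Truncating at a small multiple of $1/d$ gives

$$\max_j\eta_j^{-1}=O_p(d),\qquad\operatorname{tr}Y^{-2}=O_p(d^2).$$

The inverse Wishart mean is $\mathbb E(GG^\top)^{-1}=\Sigma^{-1}/2\preceq I/2$. Hence $\|J\|_F=O_p(1)$.

Each gap $v_j-g_{jb}$ with $b\notin B_j$ has bounded density. A union bound, the estimates just obtained and Proposition 2(c,d) show that centrality and (G1) hold with probability tending to one.

For (G2), the coefficients of degree $p\ge2$ are independent of $J$. The degree-$p$ part of $P_{jb}(J\xi)$ equals $\langle T_{jb}^{(p)},\xi^{\otimes p}\rangle$, where $T^{(p)}_{jb}$ is a Gaussian combination of tensor products of $p$ distinct rows of $J$, one product per monomial. Therefore

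$$\mathbb E\big[\|T_{jb}^{(p)}\|_F^2\,\big|\,J\big]\le\|J\|_F^{2p}/p!\,.$$

Put $A_{jb}=\sum_{p\ge2}p\|T_{jb}^{(p)}\|_F$. For $|\xi|\le1$, the terms of degree at least two have gradient at most $A_{jb}|\xi|$. Those of degree at least three have gradient at most $A_{jb}|\xi|^2$.

By Markov's inequality, the sum of the $A_{jb}$ is $O_p(d)$ over mixing adversaries and $O_p(m)$ over all adversaries. The same computation with $p=2$ gives $\|J^\top WJ\|_F=O_p(1)$. The terms coming from $D$ are controlled by $v=O_p(m)$ and $|u|^2=O_p(d/m)$. In particular, their contribution to $J^\top MJ$ is $O_p(d)$. Each bound in (G2) thus holds with $O_p(1)$ in place of $K$.

For (G3), condition on the supports, $\mathbf y$ and $G$. By tightness we may assume that $\|J\|_F$ is bounded. At least $m-d$ adversaries play a pure action, and their remaining data are independent. For each of them, fix $b\ne b_j$ and put $\gamma=\gamma_{jb}-\gamma_{jb_j}$. The event

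$$v_j-g_{jb}\le\frac{\sqrt K}{m},\qquad\gamma\cdot e\ge1,\qquad|J^\top\gamma|\le\sqrt K,\qquad A_{jb}+A_{jb_j}\le\sqrt K$$

has probability at least $\sqrt K/(Cm)$. With probability tending to one, it occurs for some $j$. On the face $\tau=K/m$, we then have

$$R\ge P_{jb}-P_{jb_j}\ge\frac{K-2\sqrt K}{m}-\frac{4K^{5/2}}{m^2}\ge\frac1m.$$

The opposite face is symmetric. This proves (a).

**Each good NE has two neighbours.** On $\mathcal U$, we have $|\xi|\le2K/m$, so (G2) gives

$$|L|\le K\sqrt m\,|\xi|^2\le4K^3m^{-3/2},\qquad L+R\ge\frac{|q|}{\ell d}-2K\sqrt m\,|\xi|^2.\tag{10}$$

Hence $L+R>0$ when $|q|=1/m$, and also when $\tau=0$ and $q\ne0$. By (G3), it is positive on the two end faces.

On the axis $q=0$ near the origin, $R\le\|\Delta\|_1\le Kd\tau^2$ and $L=\chi\tau^2/2+O(|\tau|^3)$. Since $\chi\le-\sqrt m/K$, the sum $L+R$ is negative there for small $\tau\ne0$.

Let $\mathcal C^+$ and $\mathcal C^-$ be the components of $\{F<F(\mathbf x)\}$ containing these two pieces of the axis. They lie inside opposite halves of $\mathcal U$, and both have $\mathbf x$ in their closure. Each contains a fully mixed local minimiser of $F$.

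At such a minimiser, zero belongs to the convex set of gradients of $\sum_jU_j(\cdot,y_j)$ obtained as $\mathbf y$ ranges over best responses. Otherwise a separating direction would decrease $F$. The corresponding $\mathbf y$ makes every team member indifferent, so the minimiser belongs to an NE.

**Neighbours are not shared.** Let $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ be good, with $F(\mathbf x')\le F(\mathbf x)$. Suppose that a component attached to the second meets one attached to the first. It is then contained in it. Thus $\mathbf x'=\mathbf x(J\xi)$ for some $\xi\in\mathcal U$ with $L+R\le0$.

By (10), $R(\xi)\le4K^3m^{-3/2}$. At $\xi$, every $P_{jb}$ with $b\in B_j$ is therefore within $KdR(\xi)<1/(Km)$ of $\max_{b'}P_{jb'}$. The coefficients $g'_{jb}$ at $\mathbf x'$ equal $P_{jb}/\prod_i(1+|\theta_i|^2)^{1/2}$, so their gaps are no larger. Condition (G1) for the second NE forces $B_j\subseteq B'_j$ for all $j$. Both defects equal one, so the supports coincide and $\Delta(\xi)=0$.

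Suppose $\xi\ne0$. Choose a unit vector $\zeta=(\zeta_\tau,\zeta_q)$ in the kernel of $\nabla\Delta(\xi)$. With $\epsilon=2K^2d^2/m$, condition (G2) gives $|q|\le\epsilon|\xi|$ and $|\zeta_q|\le\epsilon$. Consequently,

$$|\nabla L\cdot\zeta|\ge|\chi\tau\zeta_\tau|-\big(2\epsilon K\sqrt m+2K^2\big)|\xi|\ge\frac{\sqrt m}{2K}|\xi| .$$

On the other hand, the team's indifference at $(\mathbf x',\mathbf y')$ says that $\big(L+(\mathbf y'-\mathbf y)\cdot\Delta\big)/D$ has zero gradient at $\xi$, with $\mathbf y'-\mathbf y$ written in free coordinates. Hence

$$|\nabla L\cdot\zeta|=|L|\,|\nabla\log D\cdot\zeta|\le\frac{2K^3}{\sqrt m}|\xi|,$$

a contradiction. So $\mathbf x'=\mathbf x$. Since $G$ has full row rank, also $\mathbf y'=\mathbf y$.

The components attached to distinct good NE are therefore disjoint, and they supply $2N_g$ distinct local minimisers. No good NE is itself a local minimiser. Hence $N\ge3N_g$, which proves (b). □
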